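# Events Near Aperiodic Mixed-Mode Patterns: Logarithmic Diffusion and Kontsevich–Zorich Exponents in Noisy Piecewise Contractions of the Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective diffusion coefficient of a noisy oscillator is half the growth rate $\mathcal V$ of the variance of its event count. In threshold models of mixed-mode oscillation the Poincaré map jumps between events and non-events, so $\mathcal V$ cannot be found by linearization. We determine its weak-noise behavior for injective, piecewise increasing contractions of an interval that are semiconjugate to an interval exchange without connections. We assume that the noise, of amplitude $\sigma$, is asymptotically Gaussian, and that the event counts of the branches are not proportional to their effective durations.

With $L=\log(1/\sigma)$, we prove that $C^{-1}L^{-3}\le\mathcal V\le CL$. For two branches, centered noise and every irrational rotation number, we find the leading term. It is a staircase with plateaus proportional to $Q^{-3}$, where $Q$ runs through Farey denominators, and for almost every rotation number it has infinitely many peaks. For any number of branches and almost every interval exchange, $\mathcal V=L^{2\theta-1+o(1)}$, where $\theta$ is a Kontsevich–Zorich exponent, generically the second. With seven branches, $\mathcal V$ can therefore *diverge* as the noise vanishes. With additive Gaussian noise these laws persist for nearby maps over a finite range of $\sigma$. This gives globally attracting limit cycles, with a one-sided event threshold, whose $\mathcal V$ has an arbitrarily high peak.

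## 1 Introduction

### 1.1 Background: Event Diffusion, Mixed-Mode Oscillators, and Limitations

A mixed-mode neuron alternates between spikes and small oscillations, and other neurons see only the spikes. If $N_t$ counts these events up to time $t$, the loss of timing is measured by the temporal variance growth rate (TVGR),

$$\mathcal V=\lim_{t\to\infty}\frac1t\operatorname{var}N_t=2D_{\rm eff}.\tag{1}$$

Phase reduction predicts $\mathcal V\propto\sigma^2$ for noise of amplitude $\sigma=\sqrt{2D_{\rm in}}$. Simulations of a mixed-mode neuron give values that are orders of magnitude larger and are not monotone in $\sigma$ [1, 2]. Karamchandani [1] called this behavior "unruly". That paper derives it from a linearized Poincaré map, by counting only the crossings that fall in a finite window.

The analysis in [1] does not cover mixed-mode oscillators themselves. In the linear map, a missed event has no effect on the later motion, whereas in a mixed-mode oscillator it changes the subsequent pattern. Also, for a one-sided threshold, the calculation in [1, §7.1] gives a monotone TVGR, although the simulated neuron has such a threshold and shows a peak. The Discussion of [1] asks for a theory of the mixed-mode case and suggests a map that is segmented at the event boundary.

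Segmented maps are classical models of firing patterns [3, 4], and they describe mixed-mode oscillations in neurons with resets [5]. An injective piecewise contraction of an interval is generically asymptotically periodic [7], and its non-periodic patterns come from interval exchanges [6]. For noisy two-branch maps, Lasota and Mackey [8] and Nakamura [9] studied the asymptotic periodicity of densities. Random Poincaré maps have also been used to estimate the numbers of small oscillations between spikes [10, 11]. To our knowledge, the weak-noise asymptotics of (1) have not been found for any aperiodic piecewise contraction.

### 1.2 Going Beyond the Linear Map: Segmented Sections and Logarithmic Diffusion

We study aperiodic contractions with $d$ branches. Put $L=\log(1/\sigma)$. Under the assumptions of Section 2, we prove the following.

1. The TVGR lies between constant multiples of $L^{-3}$ and $L$. It thus exceeds every positive power of $\sigma$ (Theorem 1).
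2. For $d=2$ and centered noise, an explicit formula gives its leading term for all small $\sigma$. No Diophantine condition is needed (Theorem 2).
3. For almost every interval exchange, $\mathcal V=L^{2\theta-1+o(1)}$, with $\theta$ a Lyapunov exponent of the Kontsevich–Zorich cocycle. For $d=7$ the power can be positive (Theorem 3).
4. With additive Gaussian noise, nearby limit-cycle oscillators obey these laws above a noise floor. Some have arbitrarily strong unruliness with a one-sided threshold (Theorem 4).

Zorich [14] showed that the same exponents govern the deviations of ergodic sums of noiseless interval exchanges. Our task is to connect them to a process whose noise can create patterns that the noiseless map forbids. Small-perturbation limits of diffusion coefficients are known for certain expanding maps [12, 13], and weak-noise divergence is familiar in bistable systems [24]. The maps considered here contract on every branch and have a single attractor.

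### 1.3 Organization of the Paper

Section 2 defines the model, and Section 3 solves a two-block toy model. Section 4 reduces the oscillator to a finite Markov renewal process. Section 5 contains the main results, Section 6 extends them to limit cycles, and Section 7 discusses their scope. The longer proofs are in the Supplementary Information (SI).

## 2 Segmented Poincaré Maps and the Temporal Variance Growth Rate

### 2.1 The Model

The section is an interval $S=[c_0,c_d]$. The *cuts* $c_1<\dots<c_{d-1}$ divide it into $d\ge2$ intervals $S_i=[c_{i-1},c_i]$. A crossing at $x\in S_i$ emits $e_i\in\{0,1,2,\dots\}$ events. Without noise, the next crossing occurs at $f_i(x)$, after a time $\tau_i(x)$.

**(M)** Each $\tau_i$ is positive and Lipschitz. Each $f_i:S_i\to\operatorname{int}S$ is $C^1$, with $0<\lambda_0\le f_i'\le\lambda<1$. The images $f_i(S_i)$ are pairwise disjoint.

We write $i(x)$, $f(x)$ and $\tau(x)$ for the branch and its values, taking the right-hand branch at a cut. An *orbit* is a noiseless trajectory, and it may use either branch at a cut. The *count vector* $\mathbf k\in\mathbb Z^d$ of an orbit segment records how often each branch is used.

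The noisy oscillator is the Markov renewal process

$$x_{n+1}=f(x_n)+\sigma\xi_n\in S,\qquad T_{n+1}-T_n=\tau(x_n)+\sigma\zeta_n>0,\qquad N_t=\sum_{T_n\le t}e_{i(x_n)},$$

with $T_0=0$. Given the past, the law of $(\xi_n,\zeta_n)$ depends only on $x_n$ and $\sigma$.

**(N1)** Each moment of $|\xi_n|+|\zeta_n|$, given $x_n=x$, is bounded uniformly in $x$ and $\sigma$.

**(N2)** As $\sigma\to0$, the law of $\xi_n$ given $x_n=x$ tends to $\mathcal N(\mu(x),g(x)^2)$ in total variation, uniformly in $x$. The functions $\mu$ and $g>0$ are continuous on each closed branch.

One example is *clipped Gaussian noise*. Here $\zeta_n=0$, and $x_{n+1}$ is the point of $S$ nearest to $f(x_n)+\sigma\xi_n'$, with independent standard normals $\xi_n'$.

Another is the planar system $d\phi=dt+\sigma\,dW_1$, $d\psi=-\kappa\psi\,dt+\sigma\,dW_2$ with resets. When $\phi$ reaches $1$, record the point $x\in S$ nearest to $\psi$ and restart at $(1-\tau(x),e^{\kappa\tau(x)}f(x))$. The return time is inverse Gaussian, and given that time, $\psi$ is Gaussian. Hence (N1) and (N2) hold, with $\mu=0$.

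Passing to isochrons makes the return times constant on each branch. Using derivatives defined almost everywhere, let

$$u(x)=\int_{c_0}^x\sum_{n\ge0}(\tau\circ f^n)'.$$

The series converges geometrically, so $u$ is Lipschitz. On each $S_i$, the Lipschitz function $\tau_i+u\circ f_i-u$ has zero derivative. Therefore

$$\tau_i+u\circ f_i-u=t_i\quad\text{on }S_i,\tag{2}$$

for constants $t_i$, the *effective durations*. If $\tau\equiv1$, then every $t_i=1$.

**(I)** The vectors $\mathbf e=(e_i)$ and $\mathbf t=(t_i)$ are linearly independent.

### 2.2 Aperiodic Patterns

An interval exchange $R$ cuts $[0,1]$ at $0=b_0<\dots<b_d=1$ into intervals of lengths $\ell=(\ell_i)$. It rearranges them by translations $R_i$, according to a permutation that we take to be irreducible. It has *no connections* if no orbit, using either branch at a cut, meets $\{b_1,\dots,b_{d-1}\}$ twice. This is Keane's condition. It holds for rationally independent lengths, and it makes every orbit dense [15].

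**(A)** There are an interval exchange $R$ without connections and a continuous nondecreasing surjection $h:S\to[0,1]$ such that $h(c_j)=b_j$ and $h\circ f_i=R_i\circ h$ on $S_i$.

Assumptions (M), (N1), (N2), (I) and (A) are in force throughout. Summing (2) along orbits and averaging over $[0,1]$ gives $\bar\tau:=\mathbf t\cdot\ell\ge\min\tau>0$.

For $d=2$, the basic example is the Nagumo–Sato map $x\mapsto\lambda x+a-1_{x\ge0}$ with irrational rotation number [3, 4]. Every $R$ without connections occurs, with any constant slope $\lambda\in(0,1)$, by a Denjoy construction (compare [6, Theorem 2.2]). Put mass $\lambda^n$ at $R^ny$, for $n\ge0$ and each endpoint $y\in(0,1)$ of an image interval. Let $F$ be the distribution function of this measure. Take $S=[-\frac13,F(1)+\frac13]$ with cuts $F(b_j)$, and let $f_i$ be the affine map of slope $\lambda$ with $f_i\circ F=F\circ R$ on $(b_{i-1},b_i)$. Then $h$ is the generalized inverse of $F$.

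### 2.3 Theoretical Approach

The following picture guides the proofs. The current position stores the past branches at geometrically decreasing scales, and noise erases all but the last $O(L)$ of them. The oscillator therefore follows a noiseless pattern for up to about $L$ steps, until it passes within $O(\sigma)$ of a cut and the noise chooses a branch. If each choice changes the centered event count by about $\Omega$, then $\mathcal V$ should be about $\Omega^2/L$.

## 3 Temporal Variance Growth Rate for a Toy Model

Consider a finite irreducible Markov chain of blocks $a$, with stationary law $\hat\pi$. Block $a$ contains $N_a$ events and lasts $T_a$. Following [1, §3], put

$$\bar T=\sum_a\hat\pi_aT_a,\qquad \hat r=\frac1{\bar T}\sum_a\hat\pi_aN_a,\qquad \hat{\mathcal V}=\frac1{\bar T}\lim_{n\to\infty}\frac1n\operatorname{var}\sum_{k<n}\big(N_{a_k}-\hat rT_{a_k}\big).\tag{3}$$

Suppose there are two blocks, with transition probabilities $\alpha$ for $A\to B$ and $\beta$ for $B\to A$. The variance of the number of $A$'s grows by $\alpha\beta(2-\alpha-\beta)/(\alpha+\beta)^3$ per step. The two values of $N_a-\hat rT_a$ differ by $(N_AT_B-N_BT_A)/\bar T$, and $\bar T=(\beta T_A+\alpha T_B)/(\alpha+\beta)$. Hence

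$$\hat{\mathcal V}=(N_AT_B-N_BT_A)^2\,\frac{\alpha\beta(2-\alpha-\beta)}{(\beta T_A+\alpha T_B)^3}.\tag{4}$$

For two-branch oscillators the determinant in (4) will be independent of the noise, while the longer block will have length of order $L$. This is the source of the exponent $-3$.

## 4 Reduction to a Finite Markov Renewal Process

### 4.1 The Return Graph

Let $\langle x\rangle$ be the distance from $x$ to the nearest cut, and let $Z_\eta=\{x:\langle x\rangle\le\eta\}$. The attractor $K$ is the set of points that have an infinite backward orbit. Backward orbits are unique by (M), and $K$ contains the cuts (Lemma S1). Call a scale $\eta$ *clean* if no $x\in K$ satisfies $\eta/4<\langle x\rangle<4\eta$.

Each cut $c_j$ has two *sides*, $a=(j,\pm)$. Let $y^a_n$ be the orbit that starts at $c_j$ and uses the branch on side $a$. Let $n_a\ge1$ be its first return time to $Z_\eta$, and let $\mathbf k_a$ be the count vector up to that time. Write $y^a_{n_a}=c_{j'}+m_a$, where $c_{j'}$ is the nearest cut.

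The directed graph $G_\eta$ has the cuts as vertices, and one edge $a$ from $c_j$ to $c_{j'}$ for each side. It is a metric version of a reduced Rauzy graph [22].

Since no orbit joins two cuts, $n_a\to\infty$ as $\eta\to0$. For small clean $\eta$, an orbit that starts in $Z_\eta$ on side $a$ therefore satisfies

$$|z_n-y^a_n|\le\lambda^n\eta\ \ (n\le n_a),\qquad\langle z_n\rangle\ge3\eta\ \ (0<n<n_a),\qquad z_{n_a}\in Z_{\eta/2}.\tag{5}$$

So every orbit segment from $Z_\eta$ to $Z_\eta$ traces a walk in $G_\eta$. For $v\in\mathbb R^d$, define

$$|v|_\eta=\max\big\{|v\cdot\mathbf k_\gamma|:\gamma\text{ is a simple directed cycle of }G_\eta\big\},\qquad \mathbf k_\gamma=\sum_{a\in\gamma}\mathbf k_a.$$

**Proposition 1** (proved in SI Section S1).

(a) *There is $A_0$ such that $[D,A_0D]$ contains a clean scale for every small $D$.*

(b) *Every sequence $\sigma\to0$ has a subsequence for which there are a constant $M$ and scales $\eta=\eta(\sigma)$, with $\eta/\sigma\to\infty$, such that no $x\in K$ satisfies $M\sigma<\langle x\rangle<4\eta$.*

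(c) *For small clean $\eta$, the graph $G_\eta$ is strongly connected. With $L_\eta=\log(1/\eta)$,*

$$\max_an_a\asymp L_\eta,\qquad \frac{|v|}{CL_\eta}\le|v|_\eta\le CL_\eta|v|.\tag{6}$$

(d) *For such $\eta$, let $\gamma_1,\dots,\gamma_d$ be closed walks with at most $m$ edges each and with linearly independent count vectors. Then*

$$m^{-1}\max_i|v\cdot\mathbf k_{\gamma_i}|\le|v|_\eta\le Cm^{d-1}\max_i|v\cdot\mathbf k_{\gamma_i}|.\tag{7}$$

In (b), $n_a$ is the return time to $Z_{M\sigma}$, so it does not depend on the choice of $\eta$. By decreasing $\eta$, we may also require $\eta\le\sigma L$ and $\lambda^{n_a}\eta/\sigma\to0$ for all $a$. We then call the sequence $(\sigma,\eta)$ *resolved*.

### 4.2 The Reduced Process

Let $c_{j,-n}$ be the backward orbit of $c_j$, and put $\Lambda_{j,n}=\prod_{k=1}^{n-1}f'(c_{j,-k})$. The noise accumulated on the approach to $c_j$ has mean and variance

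$$\mu_j=\sum_{n\ge1}\Lambda_{j,n}\,\mu(c_{j,-n}),\qquad s_j^2=\sum_{n\ge1}\Lambda_{j,n}^2\,g(c_{j,-n})^2,\tag{8}$$

in units of $\sigma$ and $\sigma^2$.

The blocks of the reduced process are the edges of $G_\eta$, with $N_a=\mathbf e\cdot\mathbf k_a$ and $T_a=\mathbf t\cdot\mathbf k_a$. An edge $a$ that ends at $c_j$ is followed by $b=(j,\pm)$ with probability

$$p_{ab}=\Phi\Big(\pm\frac{m_a/\sigma+\mu_j}{s_j}\Big),\tag{9}$$

where $\Phi$ is the standard normal distribution function. Define $\hat{\mathcal V}$ by (3).

**Proposition 2** (proved in SI Sections S2–S4). *Along a resolved sequence, the limit (1) eventually exists and is independent of the initial distribution. Moreover,*

$$\mathcal V\sim\hat{\mathcal V}\asymp\frac{\Omega^2}{L},\qquad\Omega=\min_{r\in\mathbb R}|\mathbf e-r\mathbf t|_\eta.\tag{10}$$

The constants in (10) may depend on the sequence. This is enough for our purposes, because every sequence $\sigma\to0$ has a resolved subsequence.

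## 5 Main Results: Aperiodic Oscillators

### 5.1 Universal Bounds

**Theorem 1.** *Under the assumptions of Section 2, there is $C$ such that, for all small $\sigma$, the TVGR exists and*

$$C^{-1}L^{-3}\le\mathcal V(\sigma)\le CL.$$

*Proof.* By (I) and (6), $1/(CL)\le\Omega\le CL$ along a resolved sequence. Suppose there were a sequence $\sigma\to0$ along which the limit (1) fails to exist, or $L^3\mathcal V\to0$, or $\mathcal V/L\to\infty$. A resolved subsequence would contradict Proposition 2. ∎

### 5.2 Two Branches: The Farey Staircase

For $d=2$, the exchange $R$ is the rotation by the irrational number $\rho=\ell_2$. Start from the pair $F_0=(0/1,1/1)$. From $F_k=(p_-/q_-,\,p_+/q_+)$, obtain $F_{k+1}$ by replacing one fraction with the mediant, so that the pair still brackets $\rho$. Put

$$Q_k=q_-+q_+,\qquad\delta_k=y^-_{q_-}-y^+_{q_+},\qquad\omega=e_1t_2-e_2t_1.$$

**Theorem 2.** *Under the assumptions of Section 2, let $d=2$ and $\mu=0$. Then $\delta_{k+1}/\delta_k\to0$ and $\lambda_0^{(1+o(1))Q_k}\le\delta_k\le\lambda^{(1+o(1))Q_k}$. For small $\sigma$, define $k$ and $z$ by*

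$$\sqrt{\delta_k\delta_{k+1}}\le\sigma<\sqrt{\delta_{k-1}\delta_k},\qquad z=\operatorname{erf}\Big(\frac{\delta_k}{\sqrt2\,s_1\sigma}\Big).$$

*As $\sigma\to0$,*

$$\mathcal V(\sigma)\sim\frac{\omega^2}{\bar\tau^3}\;\frac{2+z(1-z)}{\big((1-z)Q_k+zQ_{k+1}\big)^3}.\tag{11}$$

*Suppose also that infinitely many partial quotients of $\rho$ are at least $6$, as holds for almost every $\rho$. Then $\mathcal V$ has infinitely many peaks: there are $\epsilon>0$ and $\sigma_n'<\sigma_n<\sigma_n''\to0$ with*

$$\mathcal V(\sigma_n)\ge(1+\epsilon)\max\{\mathcal V(\sigma_n'),\mathcal V(\sigma_n'')\}.$$

In particular, $\mathcal V\asymp L^{-3}$. For unit return times and $\mathbf e=(0,1)$, formula (11) gives

$$\mathcal V\sim 2/Q_k^3\qquad\text{when }\delta_k\ll\sigma\ll\delta_{k-1}.$$

These plateau heights depend only on the rotation number. The shapes of the branches and the noise profile $g$ affect only where the steps occur.

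*Proof.* Place the cut at $0$ and take a small clean $\eta$. The return branches $\psi_-$ on $[-\eta,0]$ and $\psi_+$ on $[0,\eta]$ are increasing, with slopes at most $\varepsilon=\lambda^{\min n_\pm}=o(1)$.

*The two edges form a Farey pair.* There are no periodic orbits, so $m_+<0<m_-$. Every point of $K\cap Z_\eta$ is the return image of another such point. Since $\psi_+(x)<x$, the largest of these points is an image under $\psi_-$, and so it equals $m_-$. Likewise the smallest is $m_+$.

Write $\mathbf k_\pm=(q_\pm-p_\pm,\,p_\pm)$. Then $h(m_\pm)-b_1=q_\pm\rho-p_\pm$. The left part of $h(Z_\eta)$ therefore has length $p_+-q_+\rho$ and return time $q_-$. The right part has length $q_-\rho-p_-$ and return time $q_+$. Kac's formula gives $q_-p_+-q_+p_-=1$. So the two fractions are Farey neighbors that bracket $\rho$, and they form one of the pairs $F_k$.

*Every later pair occurs.* If both $\psi_-(m_+)\ge0$ and $\psi_+(m_-)\le0$, the return map sends each of $[m_+,0]$ and $[0,m_-]$ into the other. This would give a periodic orbit. By symmetry we may thus suppose that $m_+':=\psi_-(m_+)<0$. Then $m_--m_+'\le\varepsilon|m_+|$ and

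$$K\cap Z_\eta\subset[m_+,\,m_++\varepsilon m_-]\cup[m_+',\,m_-].$$

Hence $|m_+|/8$ is clean. At that scale the minus edge is retained, while the plus edge is replaced by one with count vector $\mathbf k_++\mathbf k_-$ and offset $m_+'$. This is the pair $F_{k+1}$.

By induction, all large $k$ occur. We also have $\delta_k\sim|m_+|$ and $\delta_{k+1}=\psi_-(0)-\psi_-(m_+)$. The retained edge has length $Q_{k+1}-Q_k\to\infty$, and the estimates for $\delta_k$ follow.

*The formula.* Pass to a resolved subsequence along which $\delta_k/\sigma$ converges in $[0,\infty]$. Note that $\delta_{k+1}\ll\sigma\ll\delta_{k-1}$.

If the limit is finite, the edges are those of $F_k$. The retained edge $A$ has offset $o(\sigma)$. The other edge $B$ lands on the side of $A$, at distance $\delta_k+o(\sigma)$ from the cut. By (9),

$$\alpha=\tfrac12+o(1),\qquad\beta=\tfrac12(1+z)+o(1).$$

The determinant in (4) is $\pm\omega$. Also $T_A\sim\bar\tau(Q_{k+1}-Q_k)$ and $T_A+T_B\sim\bar\tau Q_k$. Substitution in (4) gives (11).

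If the limit is infinite, the edges are those of $F_{k+1}$, and both offsets are $o(\sigma)$. Then $\alpha,\beta\to\frac12$ and $z\to1$, which again gives (11).

*The peaks.* Put $x=Q_{k+1}/Q_k-1$. Apart from a factor independent of $z$, the right side of (11) is $(2+z-z^2)/(1+xz)^3$. This equals $2$ at $z=0$, is less than $2$ at $z=1$, and has derivative $1-6x$ at $z=0$. The two ends of the $k$th noise window correspond to $z\to0$ and $z\to1$. So it suffices to show that $\liminf x<\frac16$.

The values of $x$ include the ratios $q_n/q_{n+1}$ of consecutive continued-fraction denominators. If the partial quotients are unbounded, then $\liminf x=0$. If they are bounded by $A$ and infinitely many are at least $6$, then $q_{n+1}/q_n\ge6+1/(A+1)$ infinitely often. ∎

### 5.3 The General Case

We use the following known facts about Rauzy–Veech induction. Fix an irreducible permutation. For Lebesgue-almost every $\ell$, there are nested intervals $J_k$, with left endpoint $0$, on which the first-return map of $R$ exchanges $d$ intervals $J_k^i$. Let the rows of the matrix $B_k$ be the count vectors of these $d$ returns, and let $H_k\to\infty$ be the largest return time.

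**(R1)** $\det B_k=\pm1$, all entries of $B_{k+1}B_k^{-1}$ are positive, and $H_{k+1}=H_k^{1+o(1)}$. The entries of $B_{k+1}B_k^{-1}$ count visits to the $J_k^i$ during the returns to $J_{k+1}$. (Take every $2d$-th step in [16, §§1.2.4, 1.3.1 and Theorem B].)

**(R2)** For $v\ne0$, the limit $\theta(v)=\lim_k\log|B_kv|/\log H_k$ exists. Its possible values, $1=\theta_1>\theta_2\ge\dots\ge\theta_d=-1$, depend only on the permutation. We have $\theta(v)<1$ exactly on $\ell^\perp$, and $\theta(v)=\theta_2$ on $\ell^\perp$ outside a proper subspace ([14]; see also [16, §4.5]).

The positive $\theta_i$ are the Kontsevich–Zorich exponents of the associated stratum component. The others are their negatives and zeros.

**Theorem 3.** *Fix an irreducible permutation. For almost every $\ell$, every oscillator that satisfies the assumptions of Section 2 with this interval exchange has*

$$\lim_{\sigma\to0}\frac{\log\mathcal V(\sigma)}{\log\log(1/\sigma)}=2\theta(v_0)-1,\qquad v_0=\mathbf e-\frac{\mathbf e\cdot\ell}{\bar\tau}\,\mathbf t.\tag{12}$$

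*For given $\ell$ and $\mathbf e$, we have $\theta(v_0)=\theta_2$ unless $\mathbf t$ lies in a proper linear subspace. For unit return times, $\theta(v_0)=\theta_2$ for at least one of the one-sided event sets $[c_j,c_d]$, $1\le j<d$.*

*Proof.* Work along a resolved sequence. Lemma S5 provides $k=k(\sigma)$ such that $H_k=L^{1+o(1)}$ and $|v|_\eta=L^{o(1)}|B_kv|$, uniformly in $v$.

Let $\ell^{(k)}=(|J_k^i|)_i$. Then $\ell\cdot v=\ell^{(k)}\cdot B_kv$, and $|J_k|\le1/H_{k-1}$ by (R1). For $v=v_0-r\mathbf t$, this gives $|r|\bar\tau\le C|B_kv|/H_{k-1}$. Therefore

$$|B_kv_0|\le|B_kv|+C|r|H_k\le L^{o(1)}|B_kv|.$$

It follows that $\Omega=L^{o(1)}|B_kv_0|=L^{\theta(v_0)+o(1)}$, and (10) gives (12).

The linear map $\mathbf t\mapsto(\mathbf t\cdot\ell)\mathbf e-(\mathbf e\cdot\ell)\mathbf t$ is onto $\ell^\perp$, because $\mathbf e\cdot\ell>0$. For unit return times, the $d-1$ vectors $v_0$ of the one-sided event sets span $\ell^\perp$. The last two claims now follow from (R2). ∎

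For the order-reversing permutation, known values of $\theta_2$ give the following laws when $\theta(v_0)=\theta_2$.

| Branches $d$ | $\theta_2$ | $\mathcal V$, up to a factor $L^{o(1)}$ |
|---|---|---|
| 2 | $-1$ | $L^{-3}$ |
| 3 | $0$ | $L^{-1}$ |
| 4 | $1/3$ [17] | $L^{-1/3}$ |
| 5 | $1/2$ [17] | $1$ |
| 7 | $>1/2$ | a positive power of $L$ |

The last row uses $\theta_2+\theta_3=1$ on the hyperelliptic component of $\mathcal H(2,2)$ [18], together with $\theta_2>\theta_3$ [19]. Furthermore, $\theta_2\to1$ as $d\to\infty$ in this family [20, Corollary 5.3]. Thus neither exponent in Theorem 1 can be improved over the whole class.

## 6 Extension: Limit-Cycle Oscillators

Aperiodic maps are exceptional, but noise cannot resolve a perturbation much smaller than itself. In this section we use clipped Gaussian noise. Let $\tilde f$ have the same cuts, events and return times as $f$. Suppose that each $\tilde f_i-f_i$ has supremum norm and Lipschitz constant at most $\delta$. We do not assume (A) for $\tilde f$, and we write $\tilde{\mathcal V}$ for its TVGR.

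**Theorem 4.**

(a) *Fix $f$ as in Section 2, and fix $\epsilon>0$. There are $C$ and $\sigma_0>0$, independent of $\tilde f$, such that $\tilde{\mathcal V}$ satisfies the bounds of Theorem 1 for $\delta\le\sigma\le\sigma_0$. If Theorem 3 applies to $f$, then in this range the ratio in (12), computed for $\tilde{\mathcal V}$, is within $\epsilon$ of $2\theta(v_0)-1$. If $d=2$, then (11) holds for $\tilde{\mathcal V}$ with relative error at most $\epsilon$ for $\delta/\sigma_0\le\sigma\le\sigma_0$.*

(b) *For every $A>0$, there is a seven-branch oscillator satisfying (M), with unit return times and a one-sided event set, that has the following properties. Its noiseless map has a periodic orbit that avoids the cuts and attracts every point. Its TVGR satisfies*

$$\lim_{\sigma\to0}\tilde{\mathcal V}(\sigma)=0,\qquad \tilde{\mathcal V}(\sigma_1)\ge A\max\{1,\tilde{\mathcal V}(\sigma_2)\}\quad\text{for some }\sigma_1<\sigma_2.$$

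*Proof.* (a) Otherwise there is a sequence of counterexamples $(\tilde f_n,\sigma_n)$ with $\sigma_n\to0$. By the Arzelà–Ascoli theorem, we may assume that $(\tilde f_n-f)/\sigma_n$ converges uniformly on each branch to some $\mu$. For the last assertion, $\mu=0$. These processes are noisy versions of $f$ that satisfy (N1) and (N2). The proofs of Theorems 1–3 apply along the sequence and give a contradiction.

(b) Choose an affine $f$ with $d=7$, and a one-sided event set for which $\theta(v_0)>\frac12$. Take a small clean $\eta$. Since $G_\eta$ is strongly connected, we can select one outgoing edge at each vertex so that the selected edges contain exactly one cycle. Move each cut by $\eta$ so as to enlarge the selected branch, and extend that branch affinely.

Every orbit of the new map enters $Z_\eta$ within a bounded time. As in (5), it then follows an edge into $Z_{\eta/2}$, after which it uses only selected edges. All orbits therefore converge uniformly to one periodic orbit, which stays at least $\eta/2$ from the new cuts.

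Conjugate by a diffeomorphism of $S$, within $O(\eta)$ of the identity in $C^1$, that restores the cuts. This gives $\tilde f$, with $\delta=C\eta$. Apply (a) with $\epsilon<2\theta(v_0)-1$. Then $\tilde{\mathcal V}(\delta)\to\infty$ as $\eta\to0$, while $\tilde{\mathcal V}(\sigma_0)$ stays bounded. Take $\sigma_1=\delta$ and $\sigma_2=\sigma_0$.

Finally, fix $\tilde f$ and let $\sigma\to0$. Let $Z$ be a small interval centered at a point of the periodic orbit, and let $r_*$ be the event rate of that orbit. By compactness, all trajectories with sufficiently small one-step errors reach $Z$ in bounded time. Hence the return time to $Z$ has uniformly geometric tails.

From $Z$, an excursion is a single period with probability $1-O(\sigma^p)$, for every $p$. So its event count minus $r_*$ times its duration is $O(\sigma)$ in mean-square norm. Two copies started in $Z$ and driven by the same noise are within $\sigma^2$ after $O(L)$ periods, with probability $1-o(1)$. One more Gaussian step couples them with probability $1-o(1)$. The Poisson equation of the return chain can therefore be solved with a loss of $O(L)$ in supremum norm. Lemma S4 gives $\tilde{\mathcal V}=O(\sigma^2L^2)$. ∎

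## 7 Discussion

In [1], unruliness comes from the variance of an event indicator, which is at most $\frac14$ for independent crossings. That value is $2/Q^3$ with $Q=2$. Theorem 2 shows that a segmented map repeats the same coin toss at arbitrarily small noise, with longer and longer patterns in place of single crossings.

With two branches, the competing patterns have nearly equal event rates, so the diffusion decays slowly. With more branches, their centered event counts can differ by more than the square root of their length. Weaker noise then makes fewer choices but produces more diffusion. Near such a map, a limit cycle cuts off this growth at very small noise, which creates the peak in Theorem 4.

The results require a one-dimensional section, true jumps, and slopes bounded away from $0$ and $1$. They do not cover the steep but continuous return maps produced by canards, and we have not verified the hypotheses for the conductance-based model of [2]. The proofs also give no rate of convergence in (11) or (12).

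# Supplementary Information

## S1 Geometry of the Noiseless Map

As in [21], an *atom of generation $n$* is the set of endpoints of all orbit segments that use a given sequence of $n$ branches, provided this set is nonempty. Atoms of $R$ are defined in the same way.

**Lemma S1.** *There are $(d-1)n+1$ atoms of generation $n$. They are closed intervals of length at most $\lambda^n|S|$, at mutual distance at least $\lambda_0^n/C$, and each meets $K$. The map $h$ sends them onto the atoms of $R$, which tile $[0,1]$. Moreover, $h(K)=[0,1]$ and $h^{-1}(b_j)=\{c_j\}\subset K$ for $1\le j<d$. No orbit is periodic, no orbit meets the cuts twice, and every orbit accumulates at every cut from both sides.*

*Proof.* The atoms of the next generation are the nonempty sets $f_i(I\cap S_i)$, where $I$ is an atom. The bounds on lengths and distances follow by induction from (M).

By irreducibility, $0$ and $1$ are images of cuts of $R$. So every endpoint of an atom of $R$ lies on the strict forward orbit of a cut, and is not itself a cut. Each $b_j$ is thus interior to exactly one atom of each generation, and the number of atoms of $R$ grows by $d-1$ at each step.

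Since $h$ is monotone, all preimages of an interior point of $h(I)$ lie in $I$. Induction now shows that $h$ matches the atoms of $f$ with those of $R$. It also shows that $h^{-1}(b_j)$ lies in an atom of every generation, so it is a single point of $K$. Compactness gives $h(K)=[0,1]$, and hence every atom meets $K$. The claims about orbits follow by projecting with $h$. ∎

**Lemma S2.** *Let $z_1,\dots,z_n$ be an orbit segment outside $Z_\eta$, with $\eta$ small.*

(a) *Its points are more than $(1-\lambda)\eta$ apart, and $n\le CL_\eta$.*

(b) *For fixed $A\ge1$ and $\eta<\eta_0(A)$, it has at most one point of $Z_{A\eta}$ on each side of each cut.*

*Proof.* (a) Suppose $k<l$ and $|z_k-z_l|\le(1-\lambda)\eta$. Then $f^{l-k}$ maps $[z_k-\eta,z_k+\eta]\cap S$ continuously into itself, which gives a periodic orbit.

Next choose $m=O(L_\eta)$ with $\lambda^m|S|<(1-\lambda)\eta$. After $m$ steps, the segment lies in the atoms of generation $m$, with at most one point in each. So $n\le dm+1$.

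(b) Suppose $z_k,z_l\in(c_j,c_j+A\eta]$ with $k<l$. Let $I=[c_j,c_j+2A\eta]$, and fix $m$ with $2A\lambda^m<1$. For small $\eta$, the first $m$ images of $I$ avoid $Z_{A\eta}$, so $l-k>m$. The later images, up to time $l-k$, have length less than $\eta$ and contain points of the segment. They therefore contain no cut. Thus $f^{l-k}$ maps $I$ continuously into itself, again giving a periodic orbit. The left side is symmetric. ∎

**Proof of Proposition 1(a) and (b).** Call an integer $m\ge1$ *occupied at $\sigma$* if some $x\in K$ has $2^m\sigma<\langle x\rangle\le2^{m+1}\sigma$. We claim that, for each $m_0$ and all sufficiently small $\sigma$, at most $8d^2$ integers $m\le m_0$ are occupied.

Follow such a point $x$ backward until it first reaches $Z_\sigma$. This happens by Lemma S2(a), say after $n$ steps and on side $a$. The resulting segment stays within $\lambda\sigma$ of $y^a_1,\dots,y^a_n$, so those points lie outside $Z_{(1-\lambda)\sigma}$. By Lemma S2(b), each orbit $y^a$ has at most $2d$ points in $Z_{2^{m_0+2}\sigma}$ before it returns to $Z_{(1-\lambda)\sigma}$. Hence $\langle x\rangle$ is within $\lambda\sigma$ of one of at most $4d^2$ numbers. Each of these accounts for at most two occupied integers, which proves the claim.

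For a large fixed $m_0$, there are thus four consecutive unoccupied integers. This gives (a). For (b), take a diagonal subsequence along which each $m$ is eventually occupied or eventually unoccupied. At most $8d^2$ integers are of the first kind. Choose $M$ beyond all the corresponding dyadic intervals, and let $\eta/\sigma\to\infty$ slowly.

**Proof of Proposition 1(c).** Every orbit visits both sides of every cut within $Z_\eta$ infinitely often. So $G_\eta$ is strongly connected.

Lemma S2(a) gives $n_a\le CL_\eta$, and hence the upper bound for $|v|_\eta$. Every point of $K$ lies within $\eta$ of some $y^a_n$ with $0\le n<n_a$. The atoms of generation $\lfloor L_\eta/C\rfloor$ are more than $2\eta$ apart, and each meets $K$. Therefore $\sum_an_a\ge L_\eta/C$.

It remains to bound $|v|_\eta$ from below. Fix a root vertex. Let $\varphi(j)$ be the sum of $v\cdot\mathbf k_a$ along a fixed simple path from $c_j$ to the root. For an edge $a$ from $c_j$ to $c_{j'}$, put

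$$w_a=v\cdot\mathbf k_a+\varphi(j')-\varphi(j).$$

By prefixing a path from the root to $c_j$, we can write $w_a$ as the difference of the sums along two closed walks of bounded length. Consequently

$$|w_a|\le C|v|_\eta,\qquad|\varphi|\le CL_\eta|v|.\tag{S1}$$

The set $h(Z_\eta)$ consists of $d-1$ disjoint intervals, one around each $b_j$. For $y\in[0,1]$, let $U(y)$ be the sum of the $v_i$ along the $R$-orbit of $y$ before it first lies in $h(Z_\eta)$, plus the value of $\varphi$ at the cut reached. The entrance time is $O(L_\eta)$, so $U$ is a step function with $O(L_\eta)$ jumps.

Ignoring finitely many points, the function $\Delta=v_{i(\cdot)}+U\circ R-U$ vanishes outside $h(Z_\eta)$ and equals $w_a$ on side $a$. The absolute values of its jumps thus sum to at most $C|v|_\eta$. At any $y\in(0,1)$ that is not a cut,

$$\operatorname{jump}U(Ry)-\operatorname{jump}U(y)=\operatorname{jump}\Delta(y).$$

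There are no connections, so for each $y\in(0,1)$ this identity can be iterated forever in at least one time direction. The resulting half-orbit has no repeated points, and so the jumps of $U$ along it eventually vanish. Every jump of $U$ is therefore at most $C|v|_\eta$. We conclude that

$$\max_i|v_i|\le\sup|\Delta|+\operatorname{osc}U\le CL_\eta|v|_\eta .$$

In particular, the count vectors of the simple cycles span $\mathbb R^d$.

**Proof of Proposition 1(d).** A closed walk with at most $m$ edges splits into at most $m$ simple cycles. This gives the first inequality.

The graph has $d-1$ vertices and $2(d-1)$ edges, so its cycle space has dimension $d$. As coordinates, use the multiplicities of the $d$ edges outside a spanning tree. The $\gamma_i$ then form a nonsingular integer matrix with entries at most $m$. By Cramer's rule, each simple cycle is a linear combination of the $\gamma_i$ with coefficients of size at most $Cm^{d-1}$. ∎

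## S2 The Cost of a Forbidden Pattern

Noise occasionally carries the oscillator across a cut from a distance much greater than $\sigma$. Since $|v|_\eta$ may be as small as $1/L$, we must bound the effect of such a crossing relative to $|v|_\eta$. Extend $\varphi$ to $S$ by using its value at the nearest cut.

**Lemma S3.** *Let $\eta$ be small and clean, and let $D\ge\eta$. Let $z_0,\dots,z_n$ be an orbit segment with count vector $\mathbf k$, such that $z_0,z_n\in Z_D$ and $z_1,\dots,z_{n-1}\notin Z_{\eta/2}$. If $x\in S$ and $|x-z_n|\le D$, then*

$$|v\cdot\mathbf k+\varphi(x)-\varphi(z_0)|\le C(D/\eta)^d\,|v|_\eta.$$

*Proof.* Fix a small constant $D_0$. By Lemma S2(a), (S1) and (6), the left side is always at most $CL_\eta^2|v|_\eta$. This suffices when $D\ge D_0$.

If $D<D_0$, then $\varphi(x)=\varphi(z_n)$. Choose a clean $\eta'\in[D,A_0D]$. By the separation in Lemma S2(a), the segment traces a walk in $G_{\eta'}$ with at most $m=CD/\eta$ edges. So does each edge of $G_\eta$. Apply (7), in $G_{\eta'}$, to $d$ simple cycles of $G_\eta$ with independent count vectors. This gives

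$$|v|_{\eta'}\le Cm^{d-1}|v|_\eta.$$

Let $\varphi'$ be the potential of $G_{\eta'}$. By (S1), the desired bound holds with $\varphi'$ in place of $\varphi$, both for the segment and for each edge of $G_\eta$. Hence $\varphi-\varphi'$ changes by at most $Cm^d|v|_\eta$ along each edge of $G_\eta$. That graph is connected and has bounded size, so the same estimate holds for the oscillation of $\varphi-\varphi'$. ∎

## S3 Derivation of the TVGR Formula

The next lemma justifies the formula of [1, §3.2] for the chains that we need. It uses the standard martingale method [23].

Fix a small $\sigma$ and a set $Z\subset S$. Let $\nu_0=0$, and let $\nu_1<\nu_2<\cdots$ be the later steps at which $x_n\in Z$. Put

$$Y_k=x_{\nu_k},\qquad\mathsf N_k=\sum_{\nu_k\le n<\nu_{k+1}}e_{i(x_n)},\qquad\mathsf T_k=T_{\nu_{k+1}}-T_{\nu_k}.$$

Let $P$ be the transition kernel of $Y_k$. We omit the index $k$ when it is $0$.

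**Lemma S4.** *Suppose that $\sup_{x\in S}\mathrm E_x(\mathsf N^4+\mathsf T^4)<\infty$. Suppose also that $P$ has an invariant probability $\pi$, and that $U-PU=\psi-\pi\psi$ has a bounded solution on $Z$ for every bounded $\psi$. Put $r=\mathrm E_\pi\mathsf N/\mathrm E_\pi\mathsf T$, and let $U$ be a solution for $\psi(x)=\mathrm E_x(\mathsf N-r\mathsf T)$. Then, for every initial distribution,*

$$\mathcal V=\frac{\mathrm E_\pi\big(\mathsf N-r\mathsf T+U(Y_1)-U(Y_0)\big)^2}{\mathrm E_\pi\mathsf T}.\tag{S2}$$

*Proof.* The Poisson equation itself extends each solution from $Z$ to $S$. Let $k_t=\min\{k:T_{\nu_k}>t\}$. By (N1), the conditional mean of $\min(\mathsf T_k,1)$ is bounded below. The sum of these truncated times over $k<k_t$ is at most $t+1$, so $\mathrm Ek_t=O(t)$. Hence

$$\mathrm E\big(\mathsf N_{k_t-1}^4+\mathsf T_{k_t-1}^4\big)\le\mathrm E\sum_{k<k_t}\big(\mathsf N_k^4+\mathsf T_k^4\big)=O(t).$$

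For bounded $\psi$, the Poisson equation and optional stopping give

$$\mathrm E\sum_{k<k_t}\psi(Y_k)=\pi\psi\cdot\mathrm Ek_t+O(1).\tag{S3}$$

Taking $\psi(x)=\mathrm E_x\mathsf T$ shows that $\mathrm Ek_t\sim t/\mathrm E_\pi\mathsf T$.

The variables $\mathsf N_k-r\mathsf T_k+U(Y_{k+1})-U(Y_k)$ are martingale differences with bounded conditional variance. Their sum over $k<k_t$ has mean zero, and it differs from $N_t-rt$ by $O(t^{1/4})$ in mean-square norm. Applying (S3) to the conditional variance proves (S2). ∎

## S4 Proof of Proposition 2

Work along a resolved sequence, with $Z=Z_\eta$. Write $\|\cdot\|_p$ for the $p$th-moment norm. All estimates are uniform in the starting point.

### S4.1 Legs and Slips

Start the process at any $x_0\in S$, and let $z_n=f^n(x_0)$. A *leg* ends at the first $n\ge1$ at which either $x_n\in Z$ or

$$|x_n-z_n|>\tfrac12\max\{\langle z_n\rangle,\eta/2\}.\tag{S4}$$

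Call (S4) a *slip*. If a leg ends outside $Z$, start a new leg from its endpoint, with a new noiseless orbit. An excursion is then a succession of legs.

A leg ends no later than the first $\hat n\ge1$ with $z_{\hat n}\in Z_{\eta/2}$, and $\hat n\le CL$. Before it ends, $x_n$ and $z_n$ use the same branches. So, up to and including its last step,

$$|x_n-z_n|\le\sigma\Xi_n,\qquad\Xi_n=\sum_{k<n}\lambda^{n-1-k}|\xi_k|.$$

By (N1), each moment of $\Xi_n$ is bounded uniformly in $n$.

Let $W=|x_n-z_n|/\eta$ if the leg ends in a slip at step $n$, and let $W=0$ otherwise. For $p\ge1$, Markov's inequality and the separation in Lemma S2(a) give

$$\mathrm EW^p\le C_p\Big(\frac\sigma\eta\Big)^p\sum_{n=1}^{\hat n}\frac{\sigma^2}{\max\{\langle z_n\rangle,\eta/2\}^2}\le C_p\Big(\frac\sigma\eta\Big)^{p+2}=o(1).$$

At a slip, $W>\frac14$. Each leg therefore slips with conditional probability at most some $\varepsilon=o(1)$, and leg number $l+1$ occurs with probability at most $\varepsilon^l$. Summing over legs with Minkowski's inequality, we obtain

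$$\Big\|\sum_lW_l^d\Big\|_4=o(1),\qquad\Big\|\sum_{n<\nu_1}\big(1+|\xi_n|+|\zeta_n|\big)\Big\|_4=O(L).\tag{S5}$$

This verifies the moment hypothesis of Lemma S4.

### S4.2 Events and Time in an Excursion

Since $|m_a|\le M\sigma$, the probabilities (9) are bounded below. The reduced chain is irreducible by Proposition 1(c), so its stationary probabilities $\hat\pi_a$ are also bounded below. Put $\bar{\mathbf k}=\sum_a\hat\pi_a\mathbf k_a$. By (2) and (6), $\bar T=\mathbf t\cdot\bar{\mathbf k}\asymp L$, and so $\hat r$ is bounded. From now on let

$$v=\mathbf e-\hat r\mathbf t.$$

By (I) and (6), $|v|_\eta\ge1/(CL)$.

Start in $Z$ on side $a$, and put

$$\mathsf S=\sum_{n<\nu_1}v_{i(x_n)}+\varphi(Y_1)-\varphi(Y_0).$$

If the first leg does not slip, then (5) shows that the excursion follows the edge $a$. In that case $\mathsf S=w_a$.

Otherwise, apply Lemma S3 to each leg. At a slip, $\langle z_n\rangle\le2\eta W$ and $\langle x_n\rangle\le3\eta W$. At an ending without a slip, $\langle z_n\rangle\le2\eta$ and $|x_n-z_n|\le\eta$. So leg $l$ satisfies the hypotheses of the lemma with $D=3\eta\max\{1,W_{l-1},W_l\}$, where $W_0=0$. The potentials telescope, and every leg either slips or follows a slip. Hence

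$$|\mathsf S-w_a|\le C|v|_\eta\sum_lW_l^d.$$

By (2), one crossing takes the time

$$t_{i(x_n)}+u(x_n)-u(x_{n+1})+O\big(\sigma|\xi_n|+\sigma|\zeta_n|\big).$$

Put $\chi=\varphi-\hat ru$. Using (S5) and $\sigma L=o(|v|_\eta)$, we get the mean-square estimates

$$\mathsf N-\hat r\mathsf T=w_a+\chi(Y_0)-\chi(Y_1)+o(|v|_\eta),\qquad\mathsf T=\mathbf t\cdot\mathbf k_a+o(L).\tag{S6}$$

### S4.3 The Landing Distribution

It suffices to consider a sequence of starting points on a fixed side $a$ whose edge ends at a fixed cut $c_j$. Put $X_n=(x_n-y^a_n)/\sigma$. Outside an event of probability $o(1)$, we have $\nu_1=n_a$ and, for $n<n_a$,

$$|X_n|\le\lambda^n\eta/\sigma+\Xi_n,\qquad X_{n+1}=f'(\tilde x_n)X_n+\xi_n,$$

where $\tilde x_n$ lies between $x_n$ and $y^a_n$.

The inverse of $f$ is continuous on the disjoint compact images of the branches. So $y^a_{n_a-k}\to c_{j,-k}$ for each fixed $k\ge1$, and $x_{n_a-k}$ has the same limit in probability. None of these limits is a cut. By (N2), for fixed $m$ the last $m$ noise variables converge jointly to independent Gaussians. All earlier terms contribute at most $\lambda^{n_a}\eta/\sigma+\lambda^m\Xi_{n_a-m}$ to $X_{n_a}$.

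Let $\sigma\to0$ and then $m\to\infty$. We find that $X_{n_a}-\xi_{n_a-1}$ converges in law to the Gaussian given by the terms $n\ge2$ of (8). Given the past, the law of $\xi_{n_a-1}$ converges in total variation, in probability, to the Gaussian given by the term $n=1$. Convolution with a fixed nondegenerate Gaussian turns weak convergence into convergence in total variation. Thus $X_{n_a}\to\mathcal N(\mu_j,s_j^2)$ in total variation.

For $x$ on side $a$, let $\hat P(x,\cdot)$ be the law of $c_j+m_a+\sigma\mathcal N(\mu_j,s_j^2)$, clipped to $[c_j-\eta,c_j+\eta]$. It gives the sides the probabilities (9). We have shown that $\|P-\hat P\|\to0$ as operators on bounded functions on $Z$.

### S4.4 The Poisson Equation

Let $\hat\Pi$ be the rank-one operator of integration against the stationary law of $\hat P$. The range of $\hat P-\hat\Pi$ consists of functions that depend only on the side. The matrices (9) lie in a compact set of irreducible stochastic matrices. Hence $I-\hat P+\hat\Pi$ has a uniformly bounded inverse. By a Neumann series, $\mathcal G=(I-P+\hat\Pi)^{-1}$ exists and differs from that inverse by $o(1)$.

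Define $\pi\psi=\hat\Pi\mathcal G\psi$. Since $\mathcal G1=1$, we have

$$\pi1=1,\qquad\pi P=\pi,\qquad(I-P)\mathcal G\psi=\psi-\pi\psi.$$

The last identity shows that $\pi\psi$ is the Cesàro limit of $P^n\psi$, so $\pi$ is a probability measure. Its side probabilities are $\hat\pi_a+o(1)$. Lemma S4 now applies.

The weights $\hat\pi_a$ form a circulation on $G_\eta$, so $\sum_a\hat\pi_aw_a=v\cdot\bar{\mathbf k}=0$. Taking $\pi$-means in (S6) gives $\mathrm E_\pi\mathsf T\sim\bar T$ and $|r-\hat r|L=o(|v|_\eta)$. Thus the first estimate in (S6) remains true with $r$ in place of $\hat r$ on its left side.

Let $\hat U$ solve $\hat U-p\hat U=w$ for the reduced chain. Up to an additive constant, the function $U$ of Lemma S4 equals $\chi+\hat U_a+o(|v|_\eta)$ on side $a$. Also $w$ and the oscillation of $\hat U$ are $O(|v|_\eta)$. Formula (S2) becomes

$$\mathcal V=\frac{\Sigma+o(|v|_\eta^2)}{(1+o(1))\bar T},\qquad\Sigma=\sum_{a,b}\hat\pi_ap_{ab}\big(w_a+\hat U_b-\hat U_a\big)^2.$$

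The same martingale decomposition for the reduced chain gives $\hat{\mathcal V}=\Sigma/\bar T$.

Clearly $\Sigma\le C|v|_\eta^2$. Conversely, the terms $w_a+\hat U_b-\hat U_a$ sum to $v\cdot\mathbf k_\gamma$ around a simple cycle $\gamma$, and their weights are bounded below. So $\Sigma\asymp|v|_\eta^2$, and

$$\mathcal V\sim\hat{\mathcal V}\asymp|v|_\eta^2/L.$$

It remains to compare $|v|_\eta$ with $\Omega$. Let $v'=\mathbf e-r'\mathbf t$ for any $r'$. The circulation $\hat\pi$ is a nonnegative combination of simple cycles with total weight at most $1$. Therefore

$$|\hat r-r'|\,\bar T=|v'\cdot\bar{\mathbf k}|\le|v'|_\eta.$$

Since $|\mathbf t|_\eta\le CL$, it follows that $|v|_\eta\le C|v'|_\eta$. Hence $|v|_\eta\asymp\Omega$. ∎

## S5 Comparison with Rauzy–Veech Induction

**Lemma S5.** *Assume (R1). For clean $\eta\to0$, there is $k=k(\eta)$ such that $H_k=L_\eta^{1+o(1)}$ and $|v|_\eta=L_\eta^{o(1)}|B_kv|$, uniformly in $v\ne0$.*

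*Proof.* The images of the $J_k^i$ before their return to $J_k$ tile $[0,1)$. We call them the *floors* of level $k$. By the positivity in (R1), every level-$k$ return time is at least $H_{k-1}$, and

$$1/H_{k+1}\le|J_{k+1}|\le|J_k^i|\le|J_k|\le1/H_{k-1}.\tag{S7}$$

*The size of $h(Z_\eta)$.* An orbit segment of $R$ of length $2H_{k+1}$ contains a full level-$(k+1)$ return, so it meets every floor of level $k$. By (S7) and (R1), a segment of length $n$ therefore leaves gaps of length at most $n^{-1+o(1)}$.

Each component of $Z_\eta$ meets only one atom of generation $n=\lfloor L_\eta/C\rfloor$. Its image under $h$ lies in the corresponding atom of $R$, whose interior avoids $R(b_1),\dots,R^n(b_1)$. So each component of $h(Z_\eta)$ has length at most $L_\eta^{-1+o(1)}$.

*The rows of $B_k$ come from closed walks.* Choose $n_*\asymp L_\eta$ so that $\lambda^{n_*}|S|<\eta/4$ and every orbit segment of length $n_*$ meets $Z_{\eta/2}$. Let $k$ be minimal with $H_{k-2}\ge2n_*$. Then $H_{k-2},\dots,H_{k+1}$ are all $L_\eta^{1+o(1)}$.

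By (S7), $J_k$ lies in the leftmost image interval of the level-$(k-1)$ return map. All points of $J_k$ therefore have the same preceding $2n_*$ branches.

Take $y\in J_k^i$ whose full orbit avoids the cuts, and let $n$ be its return time. Lift the orbit of $R^{-2n_*}y$ to an orbit $z_0,z_1,\dots$ of $f$. The orbits from $z_0$ and from $z_n$ use the same first $2n_*$ branches. Hence

$$|z_m-z_{m+n}|<\eta/4\qquad(n_*\le m\le2n_*).$$

Choose such an $m$ with $z_m\in Z_{\eta/2}$. The segment from $z_m$ to $z_{m+n}$ traces a closed walk in $G_\eta$. Its sequence of branches is a cyclic shift of that of the return of $y$. Its count vector is thus row $i$ of $B_k$.

*These walks have few edges.* The projection of this segment lies within two consecutive level-$k$ returns. The points of one return occupy the same position in disjoint floors, so they are at least $1/H_{k+1}$ apart. The number of visits to $h(Z_\eta)$ is therefore at most

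$$C\big(1+H_{k+1}L_\eta^{-1+o(1)}\big)=L_\eta^{o(1)}.$$

The rows of $B_k$ are independent, so (7) applies with $m=L_\eta^{o(1)}$. ∎
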